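\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf d}
\newcommand{\sr}{\mathsf r}
\newcommand{\sfs}{\mathsf s}
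\newcommand{\fp}{\mathfrak p}
\newcommand{\sym}{\mathbin{\triangle}}
\newcommand{\loc}[1]{\lVert #1\rVert_{\mathrm{loc},1}}

\title{The Sample Complexity of Learning Local Fermionic Lindbladians\\ of Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local qubit Lindbladians of bounded degree can be learned from logarithmically many samples without an interaction graph. For $k$-local generators on $m$ fermionic modes under parity superselection, the best known bound is $\tO(m^{\lfloor k/2\rfloor}\lambda^2)$ samples with $m$ ancillary modes, where $\lambda$ is the ratio of interaction strength to target error. We determine the optimal sample complexity at fixed coefficient degree, up to polylogarithmic factors. It is $m\lambda^2$ for $k\in\{2,3\}$ and $m\lambda^2+\min\{\lambda^4,m^2\lambda^2\}$ for every $k\ge4$. At fixed accuracy the cost is thus linear in $m$, whatever the locality. For nonadaptive protocols and $k\ge4$ the optimum is $m^2\lambda^2$. Our protocols use no ancillary modes, only even preparations and measurements, and uninterrupted short-time evolution. The lower bounds allow arbitrary reference systems, measurements and evolution times. For Hamiltonians and dissipative Fermi--Hubbard models on unknown bounded-degree graphs, $\tO(\lambda^4\log m)$ samples suffice. For known graphs, we replace the marker-packing hypothesis of earlier work by a weaker condition, which is necessary on connected graphs.
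\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation and related work}

Unwanted couplings and correlated noise need not follow the layout of a quantum device. A learning protocol should therefore locate the terms of a Lindblad generator as well as estimate them. For local generators of bounded degree on qubits, this \emph{structure learning} problem has sample complexity logarithmic in the system size \cite{LTW,MBFR}; see also \cite{ACG}. For fermions, states and measurement effects must commute with total parity. Only the even part of a process is then directly visible, and tomography of a general process needs an extra mode \cite{ZHL}.

The closest work is by M\"obus, Stilck Fran\c{c}a and Rouz\'e \cite{MFR}, who prove two learning theorems for $k$-local parity-covariant generators on $m$ modes. On a known graph containing suitably separated marker modes, their sample count is logarithmic in $m$ \cite[Theorem~6.5]{MFR}. Without a graph, they use $m$ ancillary modes and lose a factor $m^{\lfloor k/2\rfloor}$ \cite[Theorem~7.2]{MFR}. They leave open how far this factor can be reduced. We answer this question, remove the ancillary modes, and weaken the hypothesis of the geometric theorem.

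Several of our tools come from this literature. Estimating initial derivatives by polynomial interpolation is as in \cite{SF}. Local Fourier coefficients and thresholding before inversion are from \cite{LTW,MBFR}, and their fermionic use and the two-mode measurement scheme are from \cite{MFR}. Our $m^2$ upper bound transfers the stabilizer protocol of Chen and Yu \cite{CY} to parity sectors. Candidate terms of qubit generators have been found from error rates and observed bit flips in \cite{IRG,ZG,CY}, with positivity preventing dissipation from hiding a Hamiltonian term. Those arguments depend on the global strength of the generator, which here is of order $m$. We need instead a local inequality whose constants do not depend on $m$, together with an adaptive procedure that removes its error term.

Anticommutation is a known obstacle to single-copy learning of fermionic \emph{states} \cite{BBO,KGKB,Rubin}, and we follow the many-versus-one testing strategy of \cite{CCHL,KGKB}. A learner of \emph{dynamics} also chooses the input and the evolution time, and can suppress noise by making that time short. We control this freedom with the Bell--Yang bound on fermionic reduced density matrices \cite{Bell,Yang}. Qubit lower bounds polynomial in the system size are proved in \cite{LTW,CY} for generators of growing degree. Our hard instances have coefficient degree at most four.

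\subsection{Flip patterns and physical models}

A Majorana monomial changes the occupations of a definite set of modes, which we call its flip pattern. Suppose we divide the modes into small blocks and probe each block with even states and measurements. A Hamiltonian term is then visible at first order if its flip pattern meets each block in an even number of modes. A coherence between two jump monomials is visible if the symmetric difference of their patterns does so. The cost of structure learning is governed by the number of partitions that must be tried.

Occupation measurements reveal which patterns occur, but they need not reveal which pairs of jumps are coherent with each other. Trying all such pairs takes of order $m$ partitions, and we prove that a factor $m$ is unavoidable. It disappears when all monomials within each jump operator share one flip pattern. This is the case for loss, gain, dephasing, pair loss and incoherent hopping, and hence for the dissipative Fermi--Hubbard models of \cite{MFR}.

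\section{Main results}\label{sec:main}

\paragraph{Common assumptions and experimental access.}
We use the generator class of \cite{MFR}, recalled in Section~\ref{sec:prelim}. The learner knows the locality $k$, a strength bound $\bar\alpha$, a degree bound $\sd$ and a bound $b$ on the weak coefficients at each mode. The goal is total coefficient error at most $\eps\le\bar\alpha$ at every mode, with probability at least $1-\delta$. Put
\[
\lambda:=\bar\alpha/\eps .
\]
One sample consists of a fresh preparation, one uninterrupted evolution and a measurement. Our protocols use even states and measurements on the $m$ system modes alone, and times at most $(4k\bar\alpha)^{-1}$. A protocol uses \emph{pair operations} if its states and measurements are products over disjoint sets of at most two modes. Adaptivity is purely classical. The symbol $\tO$ hides factors polylogarithmic in $\sd\lambda$, and also in $m$ when the bound contains a positive power of $m$.

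\paragraph{Structure learning without a graph or ancillary modes.}
For $m\ge2k+1$, Theorem~\ref{thm:structure} gives a protocol with pair operations that uses
\[
N=\tO_k\Big(\sd^4\Big[\Big(1+\frac{\lambda b}{\eps}\Big)m\lambda^2+\lambda^4\Big]\log\frac m\delta\Big)
\]
samples, under the same approximate-degree condition as \cite{MFR}. It also gives two nonadaptive protocols. One attains the sample bound of \cite{MFR} without ancillary modes. The other replaces $m^{\lfloor k/2\rfloor}$ by $m^2$, using system-wide even preparations and measurements.

\paragraph{Matching lower bounds.}
Fix $k$ and $\sd\ge4$, and let $b=0$, $\delta=1/3$, $m\ge2k+1$ and $\lambda\ge300$. Theorems~\ref{thm:structure} and~\ref{thm:lower} determine the optimal number of samples up to factors polylogarithmic in $m\lambda$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & upper bound of \cite{MFR} & optimal, nonadaptive & optimal, adaptive\\
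\midrule
$k=2,3$ & $m\lambda^2$ & $m\lambda^2$ & $m\lambda^2$\\
$k\ge4$ & $m^{\lfloor k/2\rfloor}\lambda^2$ & $m^2\lambda^2$ & $m\lambda^2+\min\{\lambda^4,m^2\lambda^2\}$\\
\midrule
ancillary modes & $m$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds persist with arbitrary ancillas. In its dependence on system size, fermionic structure learning is therefore exponentially harder than its qubit counterpart.

\paragraph{Logarithmic regimes.}
If $b=0$ and every jump has a definite flip pattern, two rounds and $\tO_k(\sd^6\lambda^4\log(m/\delta))$ samples suffice without a graph (Theorem~\ref{thm:definite}). The power $\lambda^4$ is necessary for this class when $k\ge4$ and $m\ge\lambda$. With a known graph, $\tO(\lambda^2\log(m/\delta))$ samples suffice whenever no connected component is a union of two allowed supports (Theorem~\ref{thm:geo}). No markers are placed or calibrated.

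\section{Preliminaries}\label{sec:prelim}

\subsection{Majorana basis and flip patterns}

Mode $u\in[m]$ carries Hermitian operators $\gamma_{2u-1},\gamma_{2u}$, with $\{\gamma_a,\gamma_{a'}\}=2\delta_{aa'}$. For $A\subseteq[2m]$, let $\gamma_A$ be the product of the $\gamma_a$, $a\in A$, in increasing order, and set $\Gamma_A=i^{|A|(|A|-1)/2}\gamma_A$. These Hermitian unitaries form an orthonormal basis for the normalized trace $\tau=2^{-m}\tr$. We write $X_A=\tau[\Gamma_AX]$ for the coefficients of an operator $X$. The product $\Gamma_A\Gamma_B$ is a phase times $\Gamma_{A\sym B}$, and
\begin{equation}\label{eq:conj}
\Gamma_A\Gamma_C\Gamma_A=(-1)^{|A\cap C|}\Gamma_C\qquad\text{if $|C|$ is even.}
\end{equation}
For $e\subseteq[m]$, let $\cM(e)$ be the set of Majorana labels of its modes. The \emph{support} $\supp A$ consists of the modes with at least one label in $A$. The \emph{flip pattern} $q(A)$ consists of those with exactly one. Thus $q(A\sym B)=q(A)\sym q(B)$ and $|q(A)|\equiv|A|\pmod 2$. The occupation parity $Z^U=\prod_{u\in U}(-i\gamma_{2u-1}\gamma_{2u})$ satisfies $Z^U\Gamma_AZ^U=(-1)^{|U\cap q(A)|}\Gamma_A$. An operator is even if it commutes with $Z^{[m]}$.

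\subsection{Local generators and coefficient norms}

A mode set is \emph{admissible} if it has at most $k$ elements. In Section~\ref{sec:geo} only, we also require diameter at most $r$ in a given graph. The unknown generator is a sum $\cL=\sum_e\cL_e$ over admissible sets, where
\[
\cL_e(X)=-i\sum_Sh^e_S[\Gamma_S,X]+\sum_{A,B}G^e_{A,B}\Big(\Gamma_AX\Gamma_B-\tfrac12\{\Gamma_B\Gamma_A,X\}\Big).
\]
Here $S,A,B$ are nonempty subsets of $\cM(e)$, both $|S|$ and $|A|+|B|$ are even, $h^e$ is real, and $G^e\succeq0$. The strength assumption is $\sum_{e\ni u}\|\cL_e\|_{2\to2}\le\bar\alpha$ for all $u$, in the norm induced by the Hilbert--Schmidt norm.

We learn the array $x=(h,G)$, where $h=\sum_eh^e$ and $G=\sum_eG^e$. An index $v$ has support $e_v$ equal to $\supp S$ or $\supp(A\cup B)$. For any array whose indices have nonempty supports, put
\[
\loc x=\max_u\sum_{v:\,u\in e_v}|x_v|,\qquad \deg x=\max_u\#\{v:u\in e_v,\ x_v\ne0\}.
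\]
The approximate-degree condition of \cite{MFR}, which goes back to \cite{LTW}, asks for an unknown array $x^{\rm big}$ with
\begin{equation}\label{eq:degree}
\deg x^{\rm big}\le\sd,\qquad \loc{x-x^{\rm big}}\le b\le\frac{\eps}{4\cdot4^k},
\end{equation}
where $\sd\ge1$. The case $b=0$ is exact degree at most $\sd$.

Expand $\cL_e=\sum\chi^e_{A,B}\Gamma_A(\cdot)\Gamma_B$. The at most $16^k$ basis maps are orthonormal for the normalized trace on superoperators, so $\sum|\chi^e_{A,B}|\le4^k\|\cL_e\|_{2\to2}$ by Cauchy--Schwarz. Moreover $G^e_{A,B}=\chi^e_{A,B}$ and $h^e_S=\frac i2(\chi^e_{S,\varnothing}-\chi^e_{\varnothing,S})$. In all upper-bound proofs we choose the time unit so that $\bar\alpha=4^{-k}$. Then $\eps=4^{-k}/\lambda$ and
\begin{equation}\label{eq:norm}
\sum_{e\ni u}\Big(\sum_S|h^e_S|+\sum_{A,B}|G^e_{A,B}|\Big)\le1\quad\text{for all }u,\qquad \loc x\le1 .
\end{equation}
In those proofs $C$ denotes a constant depending only on $k$, whose value may change between occurrences.

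Write $\cL=\sum_vx_v\cL_v$, where $\cL_v$ is the basis map multiplying $x_v$. We will use the following property of its Hilbert--Schmidt adjoint:
\begin{equation}\label{eq:rule}
\parbox{0.85\linewidth}{$\cL_v^\dagger$ sends an even monomial $\Gamma_C$ to an even monomial supported in $e_v\cup\supp C$, times a scalar of modulus at most $2$. The scalar vanishes if $e_v\cap\supp C=\varnothing$.}
\end{equation}
Both statements follow from \eqref{eq:conj}.

\section{Block marginals and local inversion}\label{sec:inversion}

\subsection{Displacement coordinates}

Call $S$ the \emph{displacement} of $h_S$, and $A\sym B$ that of $G_{A,B}$. Displacements have even size. There is a unique expansion
\begin{equation}\label{eq:c}
\cL(X)=\sum_{S,A}c_{S,A}\,\Gamma_AX\Gamma_A\Gamma_S .
\end{equation}
We assign the support $\supp(S\cup A)$ to $(S,A)$. Let $\cI$ be the set of indices with $|S|$ even and with nonempty admissible support. We can also write
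\[
\cL(X)=KX+XK^\dagger+\sum_{A,B}G_{A,B}\Gamma_AX\Gamma_B,\qquad
K=-i\sum_Sh_S\Gamma_S-\tfrac12\sum_{A,B}G_{A,B}\Gamma_B\Gamma_A .
\]
For $S\ne\varnothing$ this gives $c_{S,S}=K_S$, $c_{S,\varnothing}=\overline{K_S}$ and $h_S=\frac i2(c_{S,S}-c_{S,\varnothing})$. For $A\notin\{\varnothing,S\}$, the entry $c_{S,A}$ is a known phase times $G_{A,A\sym S}$.

Each $x_v$ contributes to at most three entries of $c$. They have the displacement of $v$ and supports inside $e_v$, and the contributions have total modulus at most $2|x_v|$. Hence the linear map $x\mapsto c|_\cI$ multiplies the local norm by at most $2$ and the degree by at most $3$. Reading $x$ off from $c$ increases neither.

\subsection{Marginals from even data}

Let $\fp$ be a partition of $[m]$ into blocks. A label set $C$ is \emph{$\fp$-even} if $|C\cap\cM(V)|$ is even for every block $V$. Equivalently, $q(C)$ meets every block in an even number of modes, and we then say that $\fp$ \emph{covers} the pattern $q(C)$. The partition is \emph{separating} if no block is a union of two admissible sets. This holds if all blocks have at least $2k+1$ modes.

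For $(S,A)\in\cI$, let $W$ be the union of the blocks meeting $\supp(S\cup A)$. Define
\begin{equation}\label{eq:marginal}
y^\fp_{S,A}=\sum_{E\subseteq\cM(W^c)}c_{S,A\sqcup E},\qquad
f^\fp_{S,A}(t)=\E_C\,(-1)^{|A\cap C|}\,\tau\big[\Gamma_S\Gamma_C\,e^{t\cL}(\Gamma_C)\big],
\end{equation}
where $C$ is uniform among the $\fp$-even subsets of $\cM(W)$. For the partition with a single block, $y^\fp=c$.

\begin{proposition}[Block marginal identity]\label{prop:marginal}
If $\fp$ is separating, then $(f^\fp_{S,A})'(0)=y^\fp_{S,A}$.
\end{proposition}

\begin{proof}
By \eqref{eq:conj} and \eqref{eq:c}, the derivative is $\sum_{A'}c_{S,A'}\E_C(-1)^{|(A\sym A')\cap C|}$. The average factorizes over the blocks $V\subseteq W$. The factor of $V$ is one if $(A\sym A')\cap\cM(V)$ is empty or all of $\cM(V)$, and zero otherwise. If it is all of $\cM(V)$, then $V\subseteq\supp A\cup\supp A'$, which separation forbids when $c_{S,A'}\ne0$. The surviving terms are exactly those with $A'\cap\cM(W)=A$.
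\end{proof}

Thus even probes confuse a label set only with its complement in a block, and locality excludes the complement. This is why no odd probes are needed.

\subsection{Thresholded inversion}

Let $[\hat z]_\nu$ equal $\hat z$ if $|\hat z|>2\nu$, and zero otherwise. If $|\hat z-z|\le\nu$, then
\begin{equation}\label{eq:threshold}
|[\hat z]_\nu-z|\le\min\{3\nu,|z|\},\qquad |[\hat z]_\nu|\le2|z| .
\end{equation}
The next lemma follows \cite[Lemma~7.1]{MFR}, with blocks in place of modes and a separate partition for each displacement.

\begin{lemma}[Reconstruction from marginals]\label{lem:reconstruct}
Assume \eqref{eq:degree}. Assign an arbitrary known partition $\fp(S)$ to each displacement, and put $y_{S,A}=y^{\fp(S)}_{S,A}$. From estimates of all $y_{S,A}$ with error at most
\[
\nu_*:=\eps/(18\cdot4^k\sd),
\]
one can compute $\hat x$ with $\loc{\hat x-x}\le\eps$ and $\deg\hat x\le C\sd$. The same holds with all arrays restricted to any set of displacements.
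\end{lemma}

\begin{proof}
Fix $S$. Write $A\preceq A'$ if $A$ arises from $A'$ by deleting all labels in some blocks of $\fp(S)$ that avoid $\supp S$. Then $y_{S,A}=\sum_{A'\succeq A}c_{S,A'}$. Intervals of this order are Boolean lattices, so M\"obius inversion gives $c_{S,A}=\sum_{A'\succeq A}(-1)^{j(A,A')}y_{S,A'}$, where $j(A,A')$ counts the blocks meeting $\supp(A'\setminus A)$. Each $A'$ has at most $2^k$ predecessors, and passing to a predecessor does not enlarge the support. Both transforms therefore multiply the local norm and the degree by at most $2^k$.

The image $y^{\rm big}$ of $x^{\rm big}$ satisfies $\deg y^{\rm big}\le3\cdot2^k\sd$ and $\loc{y-y^{\rm big}}\le2^{k+1}b$. Let $\tilde y=[\hat y]_{\nu_*}$ entrywise. Use the bound $3\nu_*$ in \eqref{eq:threshold} where $y^{\rm big}\neq0$, and the bound $|y_{S,A}|$ elsewhere. This gives
\[
\loc{\tilde y-y}\le9\cdot2^k\sd\nu_*+2^{k+1}b\le2^{-k}\eps .
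\]
Every retained entry has $|y_{S,A}|>\nu_*$, so $\deg\tilde y\le3\cdot2^k\sd+2^{k+1}b/\nu_*\le C\sd$. Now invert and read off $\hat x$. All steps act separately on each displacement, which proves the last assertion.
\end{proof}

\section{Even short-time experiments}\label{sec:experiments}

In this section $\tO$ hides powers of the logarithm of the inverse accuracy, and of $\log m$ in Proposition~\ref{prop:global}. Curve values are converted into derivatives by Lemma~\ref{lem:derivative}.

\subsection{Pair operations within blocks}

\begin{proposition}[One partition]\label{prop:pair}
Let $\fp$ be separating, with blocks of at most $w$ modes. Using pair operations inside blocks, $\tO_{k,w}(\nu^{-2}\log(m/\delta))$ nonadaptive samples estimate $y^\fp_{S,A}$ to error $\nu$ for all $(S,A)\in\cI$ with $\fp$-even $S$, with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We use the two-mode scheme of \cite{MFR}. Pair the modes of each block uniformly at random, leaving one singleton if necessary. On each pair or singleton, draw a uniform nonidentity even monomial $R$ and a uniform sign $\sigma$, and prepare the state proportional to $\Id+\sigma R$. After the evolution, independently draw new pairings and monomials, and measure these monomials.

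Let $X,Y$ be Hermitian monomials with $\fp$-even label sets inside at most $k$ blocks. In each of these blocks, fix a pairing that pairs the flipped modes of $X$ among themselves. Then $X$ is, up to a known sign, a product of even monomials on pairs and singletons. Do the same for $Y$. The event that these pairings and all nonidentity factors are drawn has a known probability $p=\Omega_{k,w}(1)$. On this event, output $p^{-1}$ times the product of the two known signs, the input signs of the factors of $X$, and the outcomes of the factors of $Y$. Otherwise output zero. Since $\E_\sigma\sigma(\Id+\sigma R)=R$ and $\E_\sigma(\Id+\sigma R)=\Id$, the mean is $\tau[Ye^{t\cL}(X)]$.

In \eqref{eq:marginal}, both $C$ and $S\sym C$ are $\fp$-even. Averaging over $C$ with the known phases therefore gives a bounded unbiased estimator of $f^\fp_{S,A}(t)$. One dataset serves all $\cO_k(m^k)$ indices. Hoeffding's inequality, Lemma~\ref{lem:derivative} and Proposition~\ref{prop:marginal} complete the proof.
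\end{proof}

The \emph{degree} of a family of mode sets is the largest number of its members that contain a single mode.

\begin{lemma}[Covering patterns]\label{lem:cover}
Let $m\ge2k+1$. A family of mode sets of even size at most $k$, with degree at most $D\ge1$, is covered by at most $kD$ partitions whose blocks have between $2k+1$ and $5k$ modes.
\end{lemma}

\begin{proof}
Greedy coloring splits the family into at most $kD$ classes of pairwise disjoint sets. For each class, add the remaining modes as singletons. Merge these pieces in any order, closing a block as soon as it has at least $2k+1$ modes, and hence at most $3k$. Add the at most $2k$ leftover modes to the last block. Each member of the class then lies inside one block.
\end{proof}

Every partition covers the empty pattern. We always use at least one partition, even if the family is empty.

\subsection{A single block}

The following is the estimator of \cite{CY}, applied within the two parity sectors.

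\begin{proposition}[Stabilizer states in parity sectors]\label{prop:global}
For $m\ge2k+1$, all $c_{S,A}$ with $(S,A)\in\cI$ can be estimated to error $\nu$, with probability at least $1-\delta$, from $\tO_k(m^2\nu^{-2}\log(m/\delta))$ nonadaptive even experiments.
\end{proposition}

\begin{proof}
Identify each parity sector with $m-1$ qubits, and set $D=2^{m-1}$. Let $\psi$ be the projector onto a uniform stabilizer state in a uniform sector. Put $\check\psi=(D+1)\psi-\Pi_\psi$, where $\Pi_\psi$ projects onto that sector. Stabilizer states reproduce the first three moments of Haar-random states \cite{KG}. The first two moments give $\E[\psi\tr(\check\psi X)]=X/(2D)$ for even $X$. Since there are $2D^2$ even label sets $C$, this is equivalent to
\begin{equation}\label{eq:design}
\E[\psi\otimes\check\psi]=\tfrac12\E_C[\Gamma_C\otimes\Gamma_C].
\end{equation}
Prepare $\psi$ and evolve. Measure the parity, and then a random Clifford basis of the observed sector, obtaining a projector $\phi$. Output $\tr[\check\phi\,O_\psi]$, where $O_\psi=D^{-1}\Gamma_S\Gamma_A\check\psi\Gamma_A$ is even. Its mean given $\psi$ is $\tr[O_\psi e^{t\cL}(\psi)]$. By \eqref{eq:design} and \eqref{eq:conj}, its overall mean is $f^\fp_{S,A}(t)$ for the one-block partition, which is separating.

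Within a sector, the estimator $\tr[\check\phi\,O]$ of a Hermitian $O$ has variance at most $3\tr O^2$ in every state \cite{HKP}, and hence second moment at most $4\tr O^2$. We have $\tr[O_\psi^\dagger O_\psi]=D^{-2}(D^2+D-1)\le2$. Splitting $O_\psi$ into Hermitian and anti-Hermitian parts bounds our second moment by $8$. Conclude by median-of-means estimation, Lemma~\ref{lem:derivative} with $w=m$, and Proposition~\ref{prop:marginal}.
\end{proof}

\subsection{Occupation-flip statistics}

Prepare a uniformly random occupation state, evolve for time $t$, and measure all occupations. For $1\le|P|\le k$, the probability that every mode of $P$ has flipped is $\ell_P(e^{t\cL})$, where
\begin{equation}\label{eq:ell}
\ell_P(\mathcal T):=2^{-|P|}\sum_{U\subseteq P}(-1)^{|U|}\tau[Z^U\mathcal T(Z^U)].
\end{equation}
Expanding in monomials gives, for all operators $X,Y$,
\begin{equation}\label{eq:ellXY}
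\ell_P\big(X(\cdot)Y^\dagger\big)=\sum_{B:\,q(B)\supseteq P}X_B\overline{Y_B}.
\end{equation}
In particular $\ell_P$ is nonnegative on completely positive maps. The first two derivatives of the flip probability at zero are
\[
\sr_P:=\ell_P(\cL)=\sum_{q(A)\supseteq P}G_{A,A},\qquad \sfs_P:=\ell_P(\cL^2).
\]
By Hoeffding's inequality and Lemma~\ref{lem:derivative}, all $\sr_P$ and $\sfs_P$ can be estimated to error $\eta$, with probability at least $1-\delta$, from
\begin{equation}\label{eq:flipcost}
\tO_k\big(\eta^{-2}\log(m/\delta)\big)\quad\text{samples.}
\end{equation}

\section{Geometric learning without markers}\label{sec:geo}

Here the modes are the vertices of a known graph of maximum degree $\Delta$. Admissible sets have size at most $k$ and diameter at most $r$.

\begin{theorem}[Geometric learning]\label{thm:geo}
Suppose that no connected component is a union of two admissible sets. A nonadaptive protocol, using pair operations over distances at most $4\max\{r,2k\}$, returns $\hat x$ with $\loc{\hat x-x}\le\eps$, with probability at least $1-\delta$, from $\tO_{k,r,\Delta}(\lambda^2\log(m/\delta))$ samples.
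\end{theorem}

\begin{proof}
Put $R=\max\{r,2k\}$. Color the vertices with $\cO_{k,r,\Delta}(1)$ colors so that vertices of equal color are more than $2R$ apart. Extend each color class to a maximal set of centers with this separation, and assign every vertex to a nearest center. This gives one partition per color.

The block of a center contains its ball of radius $R$ and lies inside its ball of radius $2R$. It therefore has bounded size, and it is either a whole component or has at least $2k+1$ modes. Hence the partitions are separating. The support of any displacement lies in the radius-$r$ ball of one of its modes, so it lies inside one block of the partition for that mode's color. Condition \eqref{eq:degree} holds with $b=0$ and $\sd=\cO_{k,r,\Delta}(1)$. Apply Proposition~\ref{prop:pair} to each partition, followed by Lemma~\ref{lem:reconstruct}.
\end{proof}

\begin{remark}[Sharpness of the hypothesis]\label{rem:sharp}
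The marker packing assumed in \cite{MFR} places three modes at pairwise distance greater than $r$ in each component, so it implies our hypothesis. Conversely, suppose that $[m]=e\sqcup e'$ with $e,e'$ admissible. The jumps $Z^e$ and $Z^{e'}$ differ by the total parity and act identically on even states. The two generators cannot be distinguished by even experiments on the system alone. Thus the hypothesis is necessary on connected graphs, and $m\ge2k+1$ is necessary in the next section.
\end{remark}

\section{All-to-all structure learning without ancillary modes}\label{sec:structure}

\subsection{A local flip inequality}

For $1\le|Q|\le k$, let $\kappa_Q=\max\{|K_S|:q(S)\supseteq Q\}$. Set $\kappa_\varnothing=\sr_\varnothing=1$. By \eqref{eq:norm}, all $\kappa_Q$ and $\sr_Q$ lie in $[0,1]$.

\begin{lemma}[Flip statistics control the coefficients]\label{lem:flip}
For $1\le|P|\le k$ and $Q\subseteq P$,
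\begin{equation}\label{eq:CS}
\sum_{q(A)\supseteq Q,\ q(B)\supseteq P}|G_{A,B}|\le4^k\sqrt{\sr_Q\sr_P}.
\end{equation}
Moreover,
\begin{equation}\label{eq:key}
2\kappa_P^2\le\sfs_P+C\sqrt{\sr_P}\sum_{Q\subseteq P}\kappa_Q\sqrt{\sr_{P\setminus Q}} .
\end{equation}
\end{lemma}

\begin{proof}
Only terms with $e\supseteq P$ contribute to \eqref{eq:CS}. For each of them use $|G^e_{A,B}|^2\le G^e_{A,A}G^e_{B,B}$. Apply Cauchy--Schwarz over the at most $4^k$ values of each of $A$ and $B$, and then over $e$. For $Q=\varnothing$, use $\sum_{e\supseteq P}\tr G^e\le1$. This proves \eqref{eq:CS}.

For \eqref{eq:key}, split $\cL=\mathcal N+\mathcal F$, where $\mathcal N$ is the sum of the $\cL_e$ with $e\cap P\ne\varnothing$. Write
\[
\mathcal N(X)=K'X+XK'^\dagger+\mathcal J(X),\qquad \mathcal J(X)=\sum G'_{A,B}\Gamma_AX\Gamma_B .
\]
The map $\mathcal J$ is completely positive. All coefficients of $K'$ have modulus at most $k$. We have $K'_S=K_S$ if $\supp S$ meets $P$, and $G'_{A,B}=G_{A,B}$ if $\supp(A\cup B)$ meets $P$. For $U\subseteq P$, \eqref{eq:rule} gives $\mathcal F^\dagger(Z^U)=0$. Hence
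\[
\sfs_P=\ell_P(\mathcal N\mathcal F)+\ell_P(\mathcal N^2).
\]

For the first term, $\mathcal F(Z^U)=YZ^U$ with $Y=\mathcal F(\Id)$. The operator $Y$ is traceless and supported outside $P$, and $|Y_S|\le2$ for all $S$ by \eqref{eq:norm}. By \eqref{eq:ell} we may replace $\mathcal N\mathcal F$ by the map $X\mapsto\mathcal N(YX)$. The terms $K'YX$ and $YXK'^\dagger$ contribute zero by \eqref{eq:ellXY}, since neither $\Id$ nor $Y$ contains a monomial flipping a mode of $P$. The term $\Gamma_AYX\Gamma_B$ contributes only if both $q(B)$ and $q(A)$ contain $P$. Therefore \eqref{eq:CS} gives $|\ell_P(\mathcal N\mathcal F)|\le2\cdot4^k\sr_P$. This is absorbed by the summand $Q=\varnothing$ of \eqref{eq:key}.

Now expand $\mathcal N^2$ and use \eqref{eq:ellXY}. The terms $K'^2X$ and $X(K'^\dagger)^2$ contribute zero. The term $2K'XK'^\dagger$ contributes at least $2\kappa_P^2$, and $\ell_P(\mathcal J^2)\ge0$. Four terms contain one factor $\mathcal J$ and one factor $K'$ or $K'^\dagger$. As $G$ is Hermitian, each has modulus at most
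\[
\sum_{A}\ \sum_{B:\,q(B)\supseteq P}|G_{A,B}|\,|K'_{A\sym B}| .
\]
Group this sum by $Q=P\setminus q(A)$. Then $q(A)\supseteq P\setminus Q$ and $q(A\sym B)\supseteq Q$, so $|K'_{A\sym B}|\le k\kappa_Q$. By \eqref{eq:CS}, the group contributes at most $k4^k\kappa_Q\sqrt{\sr_{P\setminus Q}\sr_P}$. This proves \eqref{eq:key}.
\end{proof}

The right side of \eqref{eq:key} involves the unknown numbers $\kappa_Q$. The protocol below improves its bounds on them from round to round.

\subsection{Counting candidate patterns}

Put $a_\varnothing=1$ and $a_Q=\sum_{v:\,e_v\supseteq Q}|x_v|\le1$ for $Q\ne\varnothing$. Define $\Sigma_P=\sum_{Q\subseteq P}a_Qa_{P\setminus Q}$.

\begin{lemma}[Few candidates per mode]\label{lem:count}
We have $|\sfs_P|\le4k\Sigma_P$. Under \eqref{eq:degree}, for every $\eta>0$, the family $\{P:1\le|P|\le k,\ \Sigma_P>\eta\}$ has degree at most $Cm(\sd^2+b/\eta)$.
\end{lemma}

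\begin{proof}
By \eqref{eq:rule} and \eqref{eq:ell},
\begin{equation}\label{eq:bilinear}
|\ell_P(\cL_v\cL_{v'})|\le4,\quad\text{and it vanishes unless $e_v$ meets $P$ and $e_{v'}$ meets $P\cup e_v$.}
\end{equation}
By \eqref{eq:ellXY} it also vanishes unless $P\subseteq e_v\cup e_{v'}$. Group the pairs $(v,v')$ by the nonempty set $Q=P\cap e_v$. A group with $Q\ne P$ contributes at most $4a_Qa_{P\setminus Q}$ to $|\sfs_P|$. If $Q=P$, then $e_{v'}$ meets $e_v$, and the group contributes at most $4ka_P$. This proves the first claim.

Call $Q$ \emph{heavy} if it is empty or contained in some $e_v$ with $x^{\rm big}_v\ne0$, and \emph{light} otherwise. Every mode $u$ lies in at most $2^k\sd$ heavy sets, and
\[
\sum_{Q\ni u}a_Q\le2^k,\qquad\sum_{Q\ni u,\ Q\text{ light}}a_Q\le2^kb .
\]
At most $2^k\sd(1+2^k\sd m)$ sets $P\ni u$ are unions of two heavy sets. For every other $P\ni u$, each summand of $\Sigma_P$ has a light factor. Distinguishing whether the factor containing $u$ is light, the sum of $\Sigma_P$ over these $P$ is at most
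\[
2\big[2^kb(1+2^km)+2^k\cdot2^kbm\big]\le Cmb .
\]
At most $Cmb/\eta$ of them can have $\Sigma_P>\eta$.
\end{proof}

\subsection{Adaptive search for patterns}

Fix $0<\nu\le1/4$ and put $J=\lceil\log_2\log_2(1/\nu)\rceil$.

\smallskip\noindent\textbf{Round $0$.}
Estimate all $\sr_P$ and $\sfs_P$ to error $\nu^2$. Let $\tilde\sr_P=[\hat\sr_P]_{\nu^2}$ and $\tilde\sfs_P=[\hat\sfs_P]_{\nu^2}$. Let $\cP_0$ be the empty list.

\smallskip\noindent\textbf{Round $j+1$, for $0\le j<J$.}
From the marginal estimates $\hat y$ of round $j$, define $w_\varnothing=1$ and
\[
w_Q=|\tilde\sr_Q|+\max\big\{|[\hat y_{S,S}]_\nu|:\ Q\subseteq q(S),\ q(S)\in\cP_j\big\}\qquad(1\le|Q|\le k),
\]
where an empty maximum is zero. Let $\cP_{j+1}$ consist of the nonempty sets $P$ of even size at most $k$ with
\begin{equation}\label{eq:score}
|\tilde\sfs_P|+\sum_{Q\subseteq P}w_Qw_{P\setminus Q}>\nu^2 .
\end{equation}
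Cover $\cP_{j+1}$ using Lemma~\ref{lem:cover}. Assign a covering partition to each displacement whose pattern is empty or in $\cP_{j+1}$. Estimate its marginals to error $\nu$ using Proposition~\ref{prop:pair}.

\begin{proposition}[The lists are short and complete]\label{prop:search}
Assume \eqref{eq:degree}. If all estimates before round $j$ have the stated accuracy, then $\cP_j$ has degree at most $Cm(\sd^2+b/\nu^2)$. If all estimates have the stated accuracy, then $|c_{S,A}|\le C\nu$ for every $(S,A)\in\cI$ such that $q(S)$ is nonempty and not in $\cP_J$.
\end{proposition}

\begin{proof}
\emph{Size.} We have $\sr_Q\le a_Q$. For $\varnothing\ne Q\subseteq q(S)$, every coefficient with displacement $S$ has support containing $Q$, so $|y_{S,S}|\le\sum_A|c_{S,A}|\le2a_Q$. By \eqref{eq:threshold}, $w_Q\le6a_Q\le6$ and $|\tilde\sfs_P|\le2|\sfs_P|$. The left side of \eqref{eq:score} is thus at most $C\Sigma_P$, and Lemma~\ref{lem:count} gives the degree bound.

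\emph{Dissipative entries.} Fix $0\le j<J$ and a nonempty $P\notin\cP_{j+1}$ of even size at most $k$. By \eqref{eq:threshold}, $\sr_Q\le w_Q+3\nu^2$. Since \eqref{eq:score} fails, for all $Q\subseteq P$ we obtain
\begin{equation}\label{eq:rejected}
|\sfs_P|\le4\nu^2,\qquad w_Q\sr_{P\setminus Q}\le C\nu^2,\qquad \sr_Q\sr_{P\setminus Q}\le C\nu^2 .
\end{equation}
In particular $\sr_P\le C\nu^2$. Suppose $A,B\ne\varnothing$ and $q(A\sym B)=P$. With $Q=P\cap q(A)$ we have $q(B)\supseteq P\setminus Q$, and so
\begin{equation}\label{eq:Gsmall}
|G_{A,B}|^2\le G_{A,A}G_{B,B}\le\sr_Q\sr_{P\setminus Q}\le C\nu^2 .
\end{equation}

\emph{Entries of $K$.} Let $\mu_j\le1$ be the largest $|K_S|$ with $q(S)$ nonempty and not in $\cP_j$, or zero if there is none. Consider instead $S$ with $q(S)\in\cP_j$, and let $\varnothing\ne Q\subseteq q(S)$. By \eqref{eq:marginal}, $y_{S,S}-K_S$ is a sum of phases times entries $G_{S\sqcup E,E}$, where $E\ne\varnothing$ is supported away from $S$. These satisfy $q(S\sqcup E)\supseteq Q$, so \eqref{eq:CS} and Hermiticity bound the sum by $4^k\sqrt{\sr_Q}$. Hence
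\[
|K_S|\le w_Q+3\nu+4^k\sqrt{w_Q+3\nu^2}\le C(\sqrt{w_Q}+\nu).
\]
It follows that $\kappa_Q\le\mu_j+C(\sqrt{w_Q}+\nu)$, which also holds for $Q=\varnothing$.

For $P\notin\cP_{j+1}$ as above and $Q\subseteq P$, \eqref{eq:rejected} now gives $\kappa_Q\sqrt{\sr_{P\setminus Q}}\le\mu_j+C\nu$. Insert this in \eqref{eq:key} and maximize over $P$. For a constant $C_1\ge1$ depending only on $k$,
\[
\mu_{j+1}^2\le C_1\nu(\nu+\mu_j).
\]
The numbers $z_j=\max\{1,\mu_j/\nu\}/(2C_1)$ therefore satisfy $z_{j+1}^2\le z_j$ and $z_0\le1/\nu$. Thus $z_J\le(1/\nu)^{2^{-J}}\le2$, and $\mu_J\le4C_1\nu$. Together with \eqref{eq:Gsmall} for $j=J-1$, this bounds all the required entries of $c$.
\end{proof}

\subsection{Learning guarantees and optimality}

\begin{theorem}[Structure learning without ancillary modes]\label{thm:structure}
Let $m\ge2k+1$, $0<\eps\le\bar\alpha$ and $\delta\in(0,1)$. Let $\cL$ be $k$-local, with strength at most $\bar\alpha$, and assume \eqref{eq:degree}. Each of the following protocols returns $\hat x$ with $\loc{\hat x-x}\le\eps$ and $\deg\hat x=\cO_k(\sd)$, with probability at least $1-\delta$. None uses a graph or ancillary modes.
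\begin{enumerate}
\item[(a)] Pair operations, $\cO_k(1+\log\log(3\sd\lambda))$ adaptive rounds, and
\[
N=\tO_k\Big(\sd^4\Big[\Big(1+\frac{\lambda b}\eps\Big)m\lambda^2+\lambda^4\Big]\log\frac m\delta\Big).
\]
\item[(b)] Nonadaptive pair operations and $N=\tO_k\big(\sd^2m^{\lfloor k/2\rfloor}\lambda^2\log(m/\delta)\big)$.
\item[(c)] Nonadaptive even stabilizer experiments and $N=\tO_k\big(\sd^2m^2\lambda^2\log(m/\delta)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), run the adaptive search with $\nu=\nu_*/C$, where $C\ge1$ is the constant of Proposition~\ref{prop:search}. Stop with an arbitrary output if a list exceeds the degree bound $D=\lceil Cm(\sd^2+b/\nu^2)\rceil$. Divide the failure probability equally among the at most $1+JkD$ estimation calls. Each call uses fresh samples, so its guarantee holds conditionally on the past. With probability at least $1-\delta$, all estimates are accurate and the protocol does not stop early.

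For displacements measured in round $J$, keep the partitions and estimates of that round. For all others, take the one-block partition, for which $y=c$, and use the estimate zero. By Proposition~\ref{prop:search}, every marginal then has error at most $\nu_*$, and Lemma~\ref{lem:reconstruct} applies. By \eqref{eq:flipcost} and Proposition~\ref{prop:pair}, the cost is $\tO_k((\nu^{-4}+JD\nu^{-2})\log(m/\delta))$. Substitute $1/\nu=\cO_k(\sd\lambda)$ and $b/\nu^2=\cO_k(\sd^2\lambda b/\eps)$.

For (b) with $k=1$, only the empty pattern occurs and one partition suffices. Let $k\ge2$. A uniformly random pairing of the modes, with one singleton if $m$ is odd, contains $j$ prescribed disjoint pairs with probability at least $m^{-j}$. By a union bound, there are $\cO_k(m^{\lfloor k/2\rfloor}\log m)$ pairings such that each set of even size at most $k$ is a union of pairs in one of them. Merge the pairs into blocks as in Lemma~\ref{lem:cover}, and apply Proposition~\ref{prop:pair} and Lemma~\ref{lem:reconstruct}.

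Part (c) follows from Proposition~\ref{prop:global} and Lemma~\ref{lem:reconstruct}.
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge2k+1$ and $\lambda\ge300$. Suppose a protocol uses at most $N$ samples and achieves entrywise error $\eps$, with probability at least $2/3$, for all $k$-local generators of strength at most $\bar\alpha$ and coefficient degree at most $4$. Each sample may use an arbitrary fresh system--reference state, any time $t\ge0$, and any joint measurement, all chosen adaptively.
\begin{enumerate}
\item[(a)] If $k\ge2$, then $N\ge c_0m\lambda^2$.
\item[(b)] If $k\ge4$, then $N\ge c_0\min\{\lambda^4,m^2\lambda^2\}$.
\item[(c)] If $k\ge4$ and the protocol is nonadaptive, then $N\ge c_0m^2\lambda^2$.
\end{enumerate}
Parts (b) and (c) hold even if $G$ is diagonal and known.
\end{theorem}

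\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two theorems give the table in Section~\ref{sec:main}, because $\min\{m\lambda^2+\lambda^4,m^2\lambda^2\}$ and $m\lambda^2+\min\{\lambda^4,m^2\lambda^2\}$ agree within a factor of two.

\subsection{Jumps with a definite flip pattern}

\begin{theorem}[Logarithmic structure learning]\label{thm:definite}
In the setting of Theorem~\ref{thm:structure}, suppose that $b=0$ and that $G_{A,B}=0$ whenever $q(A)\ne q(B)$. Then the same guarantee holds with pair operations, two rounds, and $\tO_k(\sd^6\lambda^4\log(m/\delta))$ samples.
\end{theorem}

The new condition places no restriction on the Hamiltonian. It holds if each jump is a product of creation and annihilation operators, since all Majorana monomials of such a product have the same flip pattern. The locations of the jumps need not be known.

\begin{proof}
Write $\cL=\mathcal H+\mathcal G$, with $\mathcal H=-i[H,\cdot]$ and dissipator $\mathcal G$. All displacements of $\mathcal G$ have empty pattern, so $\mathcal G$ and $\mathcal G^\dagger$ preserve the commutative algebra spanned by the $Z^U$. For $X,Y$ in that algebra, $\tau[X[H,Y]]=0$. Hence $\ell_P(\mathcal H\mathcal G)=\ell_P(\mathcal G\mathcal H)=0$, and \eqref{eq:ellXY} gives
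\begin{equation}\label{eq:exact}
\sfs_P-\ell_P(\mathcal G^2)=2\sum_{q(S)\supseteq P}h_S^2 .
\end{equation}

Let $0<\eta\le\eps$. In the first round, estimate all $\sfs_P$ to error $\eta$. Also apply Proposition~\ref{prop:pair} to one partition from Lemma~\ref{lem:cover}, and Lemma~\ref{lem:reconstruct} to the displacements with empty pattern, with $\eta$ in place of $\eps$. This yields $\hat G$ with $\loc{\hat G-G}\le\eta$. The round costs $\tO_k(\sd^2\eta^{-2}\log(m/\delta))$ samples. By \eqref{eq:bilinear}, any two arrays satisfy
\[
\Big|\sum_{v,v'}z_vz'_{v'}\ell_P(\cL_v\cL_{v'})\Big|\le8k^2\loc z\loc{z'} .
\]
Substituting $\hat G$ and $\hat\sfs_P$ therefore estimates \eqref{eq:exact} to error $C\eta$, with $C\ge1$. Choose $\eta=\nu_*^2/C$.

List the sets $P$ of even size whose estimate exceeds $\nu_*^2$. A listed set lies in the support of a nonzero Hamiltonian coefficient, so the list has degree at most $2^k\sd$. If $q(S)$ is nonempty and unlisted, then $|h_S|\le\nu_*$. No entry of $G$ has that displacement, so $|c_{S,A}|\le\nu_*$ for all $A$. In the second round, cover the list and estimate the corresponding marginals to error $\nu_*$, using $\tO_k(\sd\nu_*^{-2}\log(m/\delta))$ samples. Finish as in Theorem~\ref{thm:structure}(a).
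\end{proof}

As in \cite{MFR}, a convex fit turns any of these estimates into a physical generator.

\begin{corollary}[Physical reconstruction]
With no further samples, the protocols of Theorems~\ref{thm:geo}, \ref{thm:structure} and~\ref{thm:definite} can return a valid local generator $\cL'$ with $\loc{x'-x}\le3\eps$ and $\|\cL'-\cL\|_\diamond\le6m\eps$.
\end{corollary}

\begin{proof}
Minimize $\loc{x'-\hat x}$, to additive accuracy $\eps$, over real $h'$ and sums $G'$ of positive semidefinite parity-preserving blocks on admissible sets. The true array is feasible, so $\loc{x'-\hat x}\le2\eps$. Finally, $\|\cL_v\|_\diamond\le2$ for each $v$, and $\sum_v|x'_v-x_v|\le m\loc{x'-x}$.
\end{proof}

\section{Discussion}

At fixed degree, locality $k\ge2$ and accuracy, not knowing the interaction graph costs a factor $m$ in fermionic Lindbladian learning, up to logarithms. Ancillary modes do not reduce this factor, while classical adaptivity is needed to reach it for $k\ge4$. A single coherence between two odd jumps at unknown locations already forces it.

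Our optimality statements concern fixed exact degree. We have not determined the best dependence on $\sd$ or on the tail $b$. We count samples, and not the cost of routing pair operations or of compiling the stabilizer experiments in Theorem~\ref{thm:structure}(c). The lower bounds do not cover control during the evolution or joint measurements across several uses of the dynamics. It also remains open whether pair operations alone can attain $m^2\lambda^2$ for $k\ge6$.

\appendix

\section{Sample lower bounds}\label{app:lower}

In this appendix $C$ is an absolute constant and $n=2m$. We choose the time unit so that $\bar\alpha=6$, and put $\theta=5\eps=30/\lambda\le1/10$.

\subsection{Two hard families}

For $R\subseteq[n]$, let $\cD_R(X)=\frac12\sum_{a\in R}(\gamma_aX\gamma_a-X)$. The null generator is $\cD=\cD_{[n]}$. The alternatives are indexed by label sets $S$ of size $s\in\{2,4\}$:
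\begin{align*}
\cL_S&=\cD+\theta\mathcal V_S,\quad \mathcal V_S(X)=\tfrac i2\big(\gamma_aX\gamma_{a'}-\gamma_{a'}X\gamma_a+\{\gamma_S,X\}\big),&&S=\{a<a'\},\\
\cL_S&=\cD-i\theta[\gamma_S,\cdot],&&|S|=4 .
\end{align*}
The null generator has diagonal $G$, with entry $1/2$ at each single label. The first family adds the entries $\pm i\theta/2$ between $a$ and $a'$, which preserves positivity. The second adds a Hamiltonian coefficient of modulus $\theta$, since $\gamma_S=-\Gamma_S$ for $|S|=4$. The noise on one mode has norm at most $2$, and each perturbation has norm at most $2\theta$. For $s=2$, group the perturbation with the noise on its modes. All these generators are then $s$-local, with strength at most $6$ and coefficient degree at most $4$. Each $\cL_S$ differs from $\cD$ by more than $2\eps$ in some coefficient.

Samples with $t=0$ carry no information, so fix $t>0$. Put $p=(1-e^{-t})/2$, and let $\pi_R(E)=p^{|E|}(1-p)^{|R|-|E|}$ for $E\subseteq R$. Write $\pi=\pi_{[n]}$ and $\mathcal C_E(X)=\gamma_EX\gamma_E^\dagger$. Then $e^{t\cD_R}=\sum_E\pi_R(E)\mathcal C_E$.

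\begin{lemma}[Form of the channels]\label{lem:channels}
There are a probability distribution $u$ and a complex function $g$ on the subsets of $S$ such that, with $F=E\cap S$,
\begin{equation}\label{eq:channel}
e^{t\cL_S}(X)=\sum_{E\subseteq[n]}\pi_{S^c}(E\setminus S)\Big[u(F)\mathcal C_E(X)+g(F)\gamma_S\mathcal C_E(X)+\overline{g(F)}\,\mathcal C_E(X)\gamma_S^\dagger\Big].
\end{equation}
Set $\beta(F)=g(F)/\sqrt{\pi_S(F)\pi_S(S\setminus F)}$.
\begin{enumerate}
\item[(i)] For $s=2$, we have $u=\pi_S$ and $|\beta|\le\theta$.
\item[(ii)] For $s=4$, we have $\chi^2(u\|\pi_S)\le256\,\theta^4$ and $u\ge\pi_S/2$. Also $|\beta(\varnothing)|\le C\theta/p$, and $|\beta(F)|\le C\theta$ for $F\ne\varnothing$. Changing the sign of $\theta$ preserves $u$ and negates $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\cD_{S^c}$ commutes with the rest of the generator, so it suffices to exponentiate $\cD_S$ plus the perturbation.

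Let $s=2$. Then $\mathcal V_S(\Id)=2i\gamma_S$, and $\mathcal V_S$ annihilates $\gamma_a$, $\gamma_{a'}$ and $\gamma_S$. The operators $\Id,\gamma_a,\gamma_{a'},\gamma_S$ are eigenvectors of $\cD_S$ with eigenvalues $0,-1,-1,-2$. On their span,
\[
e^{t(\cD_S+\theta\mathcal V_S)}=e^{t\cD_S}+\theta\,\frac{1-e^{-2t}}2\,\mathcal V_S=e^{t\cD_S}+2\theta p(1-p)\mathcal V_S .
\]
This span is a full $2\times2$ matrix algebra containing all multipliers involved. It is a tensor factor, so the identity holds on the whole operator algebra. We have $\mathcal V_S(X)=\frac i2\gamma_SX'-\frac i2X'\gamma_S^\dagger$ with $X'=X+\gamma_{a'}X\gamma_{a'}$. Thus \eqref{eq:channel} holds with $u=\pi_S$, $g(\varnothing)=g(\{a'\})=i\theta p(1-p)$, and $g=0$ otherwise. Since $\pi_S(F)\pi_S(S\setminus F)=p^2(1-p)^2$, part (i) follows.

Let $s=4$. By the Dyson expansion, the channel is an average over trajectories. In each, evolution under $\theta\gamma_S$ is interrupted at the times of a rate-$2$ Poisson process by a uniformly chosen $\gamma_a$, $a\in S$. Let $M$ be the number of jumps in $[0,t]$, and let $t_0,\dots,t_M$ be the lengths of the successive intervals. Each jump anticommutes with $\gamma_S$, so the trajectory implements
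\[
\pm e^{-i\theta\varphi\gamma_S}\gamma_{\mathbf F},\qquad\varphi=\sum_{j=0}^M(-1)^{M-j}t_j .
\]
Here $\mathbf F\sim\pi_S$ is the set of labels chosen an odd number of times. Given $M$, it is independent of $\varphi$. Expanding the rotation gives \eqref{eq:channel} with
\[
u(F)=\pi_S(F)+\E\big[\sin^2(\theta\varphi)(1_{\mathbf F=S\setminus F}-1_{\mathbf F=F})\big],\qquad
g(F)=-\tfrac i2\E\big[\sin(2\theta\varphi)1_{\mathbf F=F}\big].
\]
The statement about the sign of $\theta$ is immediate.

Fourier expansion of the random walk on subsets of $S$ gives
\[
\Pr[\mathbf F=F\mid M]=\frac1{16}\sum_{U\subseteq S}(-1)^{|U\cap F|}(1-|U|/2)^M .
\]
Only the eight sets $U$ of odd size distinguish $F$ from $S\setminus F$, so these two probabilities differ by at most $2^{-M}$. Using $|\varphi|\le t$ and $t\le2\sinh(t/2)$,
\[
|u(F)-\pi_S(F)|\le\theta^2t^2\,\E\,2^{-M}=\theta^2t^2e^{-t}\le4\theta^2p^2 .
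\]
Since $\pi_S(F)\ge p^4$, the $\chi^2$ bound follows. For $t\ge1$ we have $p\ge0.31$, so $4\theta^2p^2\le p^4/2$. For $t\le1$ we have $u(F)\ge\cos^2(\theta)\pi_S(F)$. In both cases $u\ge\pi_S/2$.

Given $M$, the $t_j$ are exchangeable with mean $t/(M+1)$. Swap $t_0$ with $t_1$, $t_2$ with $t_3$, and so on. For odd $M$ this negates $\varphi$. For even $M$ it fixes $t_M$ and negates $\varphi-t_M$. In either case $|\E[\sin(2\theta\varphi)\mid M]|\le2\theta t/(M+1)$. As $\E[1/(M+1)]\le1/(2t)$, we obtain
\[
|g(F)|\le\theta\min\{t\pi_S(F),1/2\}\le C\theta p\,\pi_S(F).
\]
The last step uses $t\le Cp$ for $t\le1$, and $p\ge0.31$ for $t\ge1$. Hence $|\beta(F)|\le C\theta p\,(p/(1-p))^{|F|-2}$, which proves (ii).
\end{proof}

\subsection{Information in one sample}

Purifying the input and refining the measurement can only increase the divergences considered below. We may thus assume a pure input $|\psi\rangle$ and effects $|y\rangle\langle y|$, with integrals replacing sums for continuous outcomes. Fermionic reference modes are included: when they are ordered after the system, system monomials act as $\gamma_E\otimes\Id$. Let $P_0$ and $P_S$ be the outcome laws under $\cD$ and $\cL_S$. Write $P_S=Q_S+R_S$, where $Q_S$ collects the $u$-terms of \eqref{eq:channel} and $R_S$ the $g$-terms.

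\begin{lemma}[Average single-sample bound]\label{lem:onesample}
For every such experiment and uniformly random $S$ of size $s\in\{2,4\}$,
\[
\E_S\sum_y\frac{R_S(y)^2}{P_0(y)}\le\frac{C\theta^2}{m^{s/2}} .
\]
Consequently $\E_S\,\chi^2(P_S\|P_0)\le\Delta_s$, where $\Delta_2=C\theta^2/m$ and $\Delta_4=C(\theta^2/m^2+\theta^4)$.
\end{lemma}

\begin{proof}
Put $v_y(E)=\langle y|\gamma_E\otimes\Id|\psi\rangle$. Then $\sum_y|v_y(E)|^2=1$ and $P_0(y)=\sum_E\pi(E)|v_y(E)|^2$. If $P_0(y)=0$, then $v_y=0$, and the outcome never occurs under any hypothesis.

Introduce an auxiliary Fock space with occupation basis $|E\rangle$, $E\subseteq[n]$, annihilation operators $f_1,\dots,f_n$ and number operator $\mathsf N$. With the standard signs, the linear map $|E\rangle\mapsto\gamma_E$ turns $f_a+f_a^\dagger$ into left multiplication by $\gamma_a$. For $F\subseteq S$, let $f_{S,F}$ be the increasingly ordered product over $a\in S$ of $f_a$ for $a\in F$ and $f_a^\dagger$ for $a\notin F$. It annihilates $|E\rangle$ unless $E\cap S=F$, and in that case it acts as left multiplication by $\gamma_S$. Define the unit vector
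\[
|\xi_y\rangle=P_0(y)^{-1/2}\sum_E\sqrt{\pi(E)}\;\overline{v_y(E)}\,|E\rangle ,
\]
and write $\langle\cdot\rangle_y$ for expectation in it. If $E\cap S=F$, then
\[
\sqrt{\pi(E)\pi(E\sym S)}=\pi_{S^c}(E\setminus S)\sqrt{\pi_S(F)\pi_S(S\setminus F)} .
\]
Comparison with \eqref{eq:channel} therefore gives
\begin{equation}\label{eq:ratio}
\frac{R_S(y)}{P_0(y)}=2\operatorname{Re}\sum_{F\subseteq S}\beta(F)\langle f_{S,F}\rangle_y .
\end{equation}
For $s=2$, Cauchy--Schwarz and Lemmas~\ref{lem:channels} and~\ref{lem:yang} bound the sum over $S$ of the squares of \eqref{eq:ratio} by $C\theta^2n$. For $s=4$ they bound it by
\[
C\theta^2\big(n^2+p^{-2}\langle\mathsf N(\mathsf N-1)\rangle_y\big).
\]
For every input and measurement, $\sum_yP_0(y)|\langle E|\xi_y\rangle|^2=\pi(E)$. Hence the $P_0$-average of $\langle\mathsf N(\mathsf N-1)\rangle_y$ is $n(n-1)p^2$, which cancels the short-time singularity $p^{-2}$. Dividing by $\binom ns$ proves the first claim.

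Finally, $Q_S$ and $P_0$ are the images of $u\otimes\pi_{S^c}$ and $\pi$ under the Markov kernel $|v_y(E)|^2$. Data processing gives $\chi^2(Q_S\|P_0)\le\chi^2(u\|\pi_S)$. The second claim follows from $\chi^2(P_S\|P_0)\le2\chi^2(Q_S\|P_0)+2\sum_yR_S^2/P_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Include the protocol's random seed in its transcript, and let $\mathbb P_0,\mathbb P_S$ be the transcript laws. Successful learning implies $\TV(\mathbb P_0,\mathbb P_S)\ge1/3$ for every $S$.

Fix $S$. Let $L_j$ be the likelihood ratio of the first $j$ samples. Under $\mathbb P_0$ it is a martingale with $L_0=1$. Let $\chi^2_{j,S}$ be the divergence $\chi^2(P_S\|P_0)$ of the experiment chosen at step $j$. Let $\sigma$ be the first $j$ with $L_j\ge2$, or $N$ if there is none. Orthogonality of martingale increments gives
\[
\E_0(L_\sigma-1)^2=\E_0\sum_{j\le\sigma}L_{j-1}^2\chi^2_{j,S}\le4\,\E_0\sum_{j\le N}\chi^2_{j,S}.
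\]
On every transcript $(1-L_N)_+\le|1-L_\sigma|$, and $\TV(\mathbb P_0,\mathbb P_S)=\E_0(1-L_N)_+$. Under $\mathbb P_0$, the chosen experiments do not depend on $S$. Averaging over $S$ and using Lemma~\ref{lem:onesample} yields $1/9\le4N\Delta_s$. Since $\theta=30/\lambda$, the cases $s=2$ and $s=4$ prove (a) and (b).

For (c), take $s=4$ and compare the parameters $\theta$ and $-\theta$ at the same $S$. By Lemma~\ref{lem:channels}, one sample has laws $Q_S\pm R_S$ with $Q_S\ge P_0/2$. Their squared Hellinger distance satisfies
\[
\sum_y\Big(\sqrt{Q_S+R_S}-\sqrt{Q_S-R_S}\Big)^2\le\sum_y\frac{4R_S^2}{2Q_S}\le4\sum_y\frac{R_S^2}{P_0}.
\]
For a nonadaptive protocol the samples are independent given the seed. The squared Hellinger distance is subadditive on products and is at least $\TV^2$. Averaging over the seed and over $S$ gives $1/9\le CN\theta^2/m^2$, which proves (c). The generators used in (b) and (c) all share the diagonal matrix $G$ of $\cD$. \qed

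\section{Technical lemmas}

\subsection{Derivative recovery}

This is a version of the interpolation arguments in \cite{SF,MBFR,MFR}, in the normalization \eqref{eq:norm}.

\begin{lemma}[First and second derivatives]\label{lem:derivative}
Let $w\ge k$, $j\in\{1,2\}$ and $0<\eta\le1/2$. Let $f$ be a convex combination of curves $\tau[Y^\dagger e^{t\cL}(X)]$, where $X,Y$ are even monomials times phases and $Y$ is supported on at most $w$ modes. There are $L+1=\cO(\log(w/\eta))$ times in $[0,1/(4w)]$, independent of $f$, such that the values of $f$ at these times, known to error $\eta/(Cw^jL^{2j+1})$, determine $f^{(j)}(0)$ to error $\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:rule} and \eqref{eq:norm}, $(\cL^\dagger)^n(Y)$ is a combination of monomials whose coefficients have total modulus at most $\prod_{i<n}2(w+ik)\le(2w)^nn!$. On $[0,1/(4w)]$, the function $f$ is therefore within $2^{-L}$ of its Taylor polynomial of degree $L$. Interpolate data of accuracy $\zeta$ at the $L+1$ Chebyshev nodes of this interval. Their Lebesgue constant is $\cO(\log(L+1))$, so the interpolant is within $CL(\zeta+2^{-L})$ of the Taylor polynomial. By Markov's inequality for polynomials, each differentiation multiplies this bound by at most $8wL^2$. The derivative error is at most $Cw^jL^{2j+1}(\zeta+2^{-L})$, and the claim follows.
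\end{proof}

Since $\bar\alpha=4^{-k}$, these times are at most $(4k\bar\alpha)^{-1}$.

\subsection{Fermionic moment bounds}

The estimates on $T$ in the following proof are due to Bell and Yang \cite{Bell,Yang}. We include the argument for the orders needed.

\begin{lemma}[Sums of squared expectations]\label{lem:yang}
Let $f_{S,F}$ and $\mathsf N$ be as in the proof of Lemma~\ref{lem:onesample}. In every state, and for $s\in\{2,4\}$,
\[
\sum_{|S|=s}\sum_{F\subseteq S}|\langle f_{S,F}\rangle|^2\le Cn^{s/2},\qquad
\sum_{|S|=4}|\langle f_{S,\varnothing}\rangle|^2\le5\langle\mathsf N(\mathsf N-1)\rangle .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_s(M)$ be the largest value of $\|T\xi\|^2$, where $T=\sum_{|S|=s}\omega_Sf_{S,S}$ with $\|\omega\|_2=1$, and $\xi$ is a unit vector with at most $M$ particles. The anticommutation relations give $\Lambda_1\le1$. Group the terms of $T$ by their last factor $f_a$. Cauchy--Schwarz and $\sum_a\|f_a\xi\|^2\le M$ then give $\Lambda_s(M)\le M\Lambda_{s-1}(M)$.

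For $s=3$, put $T_a=\{f_a^\dagger,T\}$ and $T_{aa'}=[f_{a'}^\dagger,T_a]$. In the normal-ordered anticommutator the terms of degree six cancel, leaving
\[
T^\dagger T+TT^\dagger=\sum_aT_a^\dagger T_a-\sum_{a<a'}T_{aa'}^\dagger T_{aa'}+\Id .
\]
The squared coefficient norms of the quadratic operators $T_a$ sum to $3$. Hence $\Lambda_2(M)\le M$, $\Lambda_3(M)\le3M+1$ and $\Lambda_4(M)\le M(3M+1)$. Since $\Lambda_4(M)=0$ for $M<4$, also $\Lambda_4(M)\le5M(M-1)$.

The operator $T^\dagger T$ commutes with $\mathsf N$, so $|\langle T\rangle|^2\le\langle T^\dagger T\rangle\le\langle\Lambda_s(\mathsf N)\rangle$. Maximizing over $\omega$ gives
\[
\sum_{|S|=s}|\langle f_{S,S}\rangle|^2\le\langle\Lambda_s(\mathsf N)\rangle .
\]
As $f_{S,\varnothing}=\pm f_{S,S}^\dagger$, the second claim follows. For the first, fix $U\subseteq[n]$ and exchange $f_a$ with $f_a^\dagger$ for all $a\notin U$. This preserves the anticommutation relations, so $\sum_S|\langle f_{S,S\cap U}\rangle|^2\le\Lambda_s(n)\le5n^{s/2}$. Average over uniform $U$ and multiply by $2^s$.
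\end{proof}

\end{document}
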